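# The price of symmetry in geometrical inverse preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small $F(X)=1-\cos(XA,I)$ can be made, in the worst case, when $A$ is a symmetric positive definite matrix on a $d$-dimensional mesh with condition number at most $\kappa$, and $X$ has at most $s$ nonzero entries per row, in arbitrary positions. Once $\kappa$ exceeds a fixed power of $s$, the answer is of order $s^{-1/d}$ for general $X$ and of order $\min\{1,s^{-1/d}\log\kappa\}$ for symmetric $X$. Requiring positive definiteness as well does not change this order. For tridiagonal matrices with $\log s\ll\log\kappa\ll s$, the two values are asymptotic to $1/s$ and $(\log\kappa)/(\pi s)$.

## 1 Introduction

Sparse approximate inverses are commonly built by making $\|I-XA\|_F$ small under a limit on the fill-in; see, e.g., [3, 9, 11, 12]. When $A$ is symmetric and positive definite (SPD), the conjugate gradient method needs an SPD preconditioner, which this minimization does not guarantee. The usual remedy is to compute a factor of $X$ instead [5, 14]. For unfactored inverses the difficulty is still under study [16].

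Chehab and Raydan [7, 8] proposed to look for an SPD inverse preconditioner by minimizing $F(X)=1-\cos(XA,I)$. Their sparse methods keep a fixed number of entries in each column and stop when $F$ falls below a tolerance $\epsilon$. For Poisson matrices they succeed with the same fill-in on every mesh tested. This raises a question that does not depend on the algorithm: *how many entries per row are needed for a matrix with $F(X)\le\epsilon$ to exist, and how many more if it must be symmetric, or SPD?*

The analyses in [11, 12] describe the consequences of a small residual. To our knowledge, the available a priori bounds for general sparse SPD matrices come from polynomial approximation of $A^{-1}$ [10]. On a $d$-dimensional mesh they require $O((\sqrt\kappa\,\log(1/\epsilon))^d)$ entries per row, and they do not distinguish symmetric from nonsymmetric approximations.

We show that for ill-conditioned matrices the worst-case fill-in is of order $\epsilon^{-d}$ without symmetry, and of order $(\epsilon^{-1}\log\kappa)^d$ with symmetry or with positive definiteness. For tridiagonal matrices we also find the constants: symmetry multiplies the worst-case value of $F$ by $(\log\kappa)/\pi$, asymptotically. The upper bounds come from block diagonal matrices. The lower bounds hold for all sparsity patterns, including those chosen adaptively.

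Section 2 analyzes block diagonal approximate inverses of an arbitrary SPD matrix. Section 3 constructs the worst-case matrices and proves the main results, Theorems 3.1 and 3.2. Section 4 discusses their scope.

## 2 Block diagonal approximate inverses

We write $\langle X,Y\rangle=\operatorname{trace}(Y^TX)$ and $\cos(X,Y)=\langle X,Y\rangle/(\|X\|_F\|Y\|_F)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\kappa(A)$ is the spectral condition number, and logarithms are natural. Throughout, $A$ is SPD of order $n$.

A vector is *$s$-sparse* if it has at most $s$ nonzero entries. A matrix is $s$-sparse if each of its rows is. We denote by
$$F_{\rm gen}(A,s)\le F_{\rm sym}(A,s)\le F_{\rm spd}(A,s)$$
the infima of $F$ over the nonzero $s$-sparse matrices that are, respectively, arbitrary, symmetric and SPD. The following link with the residual is standard.

**Lemma 2.1.** *(a) If $\|XA\|_F=\sqrt n$, then $\|I-XA\|_F^2=2nF(X)$.*

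*(b) Suppose that $X$ minimizes $\|I-XA\|_F^2$ over a linear space containing $I$, with minimum $\rho$. Then $X$ also minimizes $F$ there, and $F(X)=1-\sqrt{1-\rho/n}\le\rho/n$.*

**Proof.** For (a), expand the square. In (b), $XA$ is the orthogonal projection of $I$ onto a space containing $A$, and it is nonzero because $\langle A,I\rangle>0$. It therefore makes the smallest angle with $I$, and the squared sine of that angle is $\rho/n$. ∎

Positive scaling changes neither $F$ nor the sparsity. By (a), a lower bound $\rho$ on $\|I-XA\|_F^2$ over one of our three classes gives the lower bound $\rho/(2n)$ on $F$ over that class.

### 2.1 The problem for one block

Partition $\{1,\dots,n\}$ into sets $V$. For each of them let $H=A_{VV}$ and $B=A_{V^cV}$. If $X$ is block diagonal and its block on $V$ is $Y^T$, then the contribution of $V$ to $\|I-XA\|_F^2=\|I-AX^T\|_F^2$ is
$$e(Y)=\|I-HY\|_F^2+\|BY\|_F^2. \tag{1}$$

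In this subsection $H$ is any SPD matrix of order $p$, and $B$ is any matrix with $p$ columns. We set $G=H^2+B^TB$ and $K=H^{-1}B^T$. The minima of $e$ over all matrices and over symmetric matrices are denoted by $e_{\rm gen}$ and $e_{\rm sym}$. The second is a symmetric Procrustes problem, whose solution by a Lyapunov equation is classical [13].

**Lemma 2.2.** *The symmetric minimizer of $e$ is the solution of $GY+YG=2H$, and it is SPD. Moreover,*
$$e_{\rm gen}\le\operatorname{rank}B,\qquad e_{\rm sym}\le\log\det(I+KK^T).$$

**Proof.** We have $e(Y)=p-2\operatorname{trace}(HY)+\operatorname{trace}(Y^TGY)$, which is strictly convex. Stationarity among symmetric matrices gives the Lyapunov equation. Its solution $2\int_0^\infty e^{-tG}He^{-tG}\,dt$ is SPD.

The unconstrained minimizer is $G^{-1}H$. Hence
$$e_{\rm gen}=p-\operatorname{trace}(G^{-1}H^2)=\operatorname{trace}(G^{-1/2}B^TBG^{-1/2}).$$
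The last matrix has the rank of $B$ and eigenvalues in $[0,1]$, which gives the first bound.

For the second, take $Y=G^{-1/2}$. The eigenvalues $\theta_i$ of $HG^{-1/2}$ are positive, so
$$e(Y)=2\sum_i(1-\theta_i)\le-2\sum_i\log\theta_i=\log\det(H^{-1}GH^{-1})=\log\det(I+KK^T).\qquad∎$$

The sharp upper and lower bounds both follow from the dual problem. For orthogonal $O$, replacing $(H,B,Y)$ by $(O^THO,BO,O^TYO)$ preserves (1). We may therefore take $H$ diagonal.

**Lemma 2.3.** *Let $H=\operatorname{diag}(e^{t_1},\dots,e^{t_p})$. For a matrix $W$ of the same size as $B$, put*
$$Z=\tfrac12H^{-1/2}(B^TW+W^TB)H^{-1/2},\qquad Q(Z)=\sum_{i,j}Z_{ij}^2\operatorname{sech}(t_i-t_j).$$
*Then*
$$e_{\rm sym}=\max_W\,\{2\operatorname{trace}Z-Q(Z)-\|W\|_F^2\}.$$

**Proof.** Write $Y=H^{-1/2}(I-U)H^{-1/2}$ with $U$ symmetric. Then
$$\|I-HY\|_F^2=\sum_{i,j}U_{ij}^2e^{t_i-t_j}=\sum_{i,j}U_{ij}^2\cosh(t_i-t_j).$$
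Also $\|BY\|_F^2=\max_W\{2\langle W,BY\rangle-\|W\|_F^2\}$, and $\langle W,BY\rangle=\langle Z,I-U\rangle$. Thus
$$e_{\rm sym}=\min_U\max_W\Big\{\sum_{i,j}U_{ij}^2\cosh(t_i-t_j)-2\langle Z,U\rangle+2\operatorname{trace}Z-\|W\|_F^2\Big\}.$$
This quadratic is strictly convex in $U$ and strictly concave in $W$, so the minimum and maximum can be interchanged. The minimum in $U$ is attained at $U_{ij}=Z_{ij}\operatorname{sech}(t_i-t_j)$, which gives the formula. ∎

The hyperbolic secant is a familiar positive definite kernel in matrix inequalities [4]. We need a stronger known property, which comes from its infinite divisibility [15]. Let $\xi_k,\eta_k$ be independent standard normal variables. The sum $\sum_{k\ge0}\xi_k\eta_k/(2k+1)$ has variance $\pi^2/8<2$ and characteristic function
$$\prod_{k\ge0}\Big(1+\frac{\omega^2}{(2k+1)^2}\Big)^{-1/2}=\sqrt{\operatorname{sech}(\pi\omega/2)}.$$
It therefore has a bounded, continuous, even density $\phi\ge0$. Since $\operatorname{sech}(\pi\omega/2)$ is the Fourier transform of $\pi^{-1}\operatorname{sech}t$, we obtain
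$$\int_{\mathbb R}\phi(t-u)\phi(t'-u)\,du=\frac1\pi\operatorname{sech}(t-t'),\qquad\int_{-a}^a\phi\ge1-\frac2{a^2}, \tag{2}$$
where the second relation is Chebyshev's inequality.

**Lemma 2.4.** *For every $a\ge2$,*
$$e_{\rm sym}\le\frac{\operatorname{rank}B}{\pi}\cdot\frac{\log\kappa(H)+2a}{(1-2/a^2)^2}.$$

**Proof.** Call the right-hand side $\Gamma$, let $r=\operatorname{rank}B$, and fix $W$ in Lemma 2.3. For any diagonal $D$, the quadratic form of $DZD$ vanishes on $\ker(BH^{-1/2}D)$, which has codimension at most $r$. Hence $DZD$ has at most $r$ positive eigenvalues, and
$$\operatorname{trace}(DZD)\le\sqrt r\,\|DZD\|_F.$$

For $u\in\mathbb R$, choose $D_{ii}=\phi(t_i-u)^{1/2}$ if $Z_{ii}>0$, and $D_{ii}=0$ otherwise. The nonnegative function $f(u)=\sum_i\max\{Z_{ii},0\}\,\phi(t_i-u)$ then satisfies
$$f(u)^2\le r\sum_{i,j}Z_{ij}^2\,\phi(t_i-u)\phi(t_j-u).$$
By (2), $\int f^2\le rQ(Z)/\pi$. The interval $J=[\min t_i-a,\max t_i+a]$ has length $\log\kappa(H)+2a$. Using (2) again, and the Cauchy–Schwarz inequality,
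$$(1-2/a^2)\operatorname{trace}Z\le\int_Jf\le\big(|J|\,rQ(Z)/\pi\big)^{1/2}.$$
Therefore $2\operatorname{trace}Z-Q(Z)\le2\sqrt{\Gamma Q(Z)}-Q(Z)\le\Gamma$, and Lemma 2.3 completes the proof. ∎

### 2.2 Bounds for a partition

We call $r=\sum_V\operatorname{rank}A_{V^cV}$ the *coupling rank* of the partition. If $r=0$ then $A^{-1}$ is itself block diagonal, so we assume $r\ge1$.

**Theorem 2.1.** *Let $\kappa(A)\le\kappa$. Let $\rho_{\rm gen}$ and $\rho_{\rm sym}$ be the minima of $\|I-XA\|_F^2$ over the block diagonal and the symmetric block diagonal matrices. Then:*

*(a) $\rho_{\rm gen}\le r$.*

*(b) $\rho_{\rm sym}$ is attained by an SPD matrix, and $\rho_{\rm sym}\le r\log\kappa$.*

*(c) $\rho_{\rm sym}\le(1/\pi+o(1))\,r\log\kappa$ as $\kappa\to\infty$, uniformly in $A$ and in the partition.*

*(d) If $A$ is diagonally dominant, then $\rho_{\rm sym}\le r\log(1+n/r)$.*

**Proof.** Part (a) and the positive definiteness follow from Lemma 2.2.

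Let $\lambda\le\Lambda$ be the extreme eigenvalues of $A$. Restricting the inequality $A^2\preceq(\lambda+\Lambda)A-\lambda\Lambda I$ to $V$ gives
$$G\preceq(\lambda+\Lambda)H-\lambda\Lambda I\preceq\frac{(\lambda+\Lambda)^2}{4\lambda\Lambda}H^2\preceq\kappa H^2.$$
So the eigenvalues of $I+KK^T=H^{-1}GH^{-1}$ are at most $\kappa$, and at most $\operatorname{rank}B$ of them differ from $1$. Lemma 2.2 now gives (b). Part (c) is Lemma 2.4 with $a=(\log\kappa)^{1/3}$, since $\kappa(H)\le\kappa$.

For (d), suppose first that the dominance is strict. Let $Hx=B^Ty$ with $\|y\|_\infty\le1$. If $|x_i|=\|x\|_\infty>1$, the $i$-th equation gives $a_{ii}\le\sum_{j\ne i}|a_{ij}|$, a contradiction. Thus each row of $K$ has 1-norm at most $1$, and $\|K\|_F^2\le|V|$. This extends to weak dominance by considering $A+\delta I$ as $\delta\downarrow0$.

Taken together, the matrices $KK^T$ of all the blocks have at most $r$ nonzero eigenvalues, with sum at most $n$. Lemma 2.2 and the concavity of the logarithm give (d). ∎

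**Remark 2.1.** By Lemma 2.1, the matrix in (b) minimizes $F$ among the symmetric block diagonal matrices. To compute one of its blocks, diagonalize $G=O\operatorname{diag}(g_i)O^T$ and set
$$(O^TYO)_{ij}=\frac{2\,(O^THO)_{ij}}{g_i+g_j}.$$
For blocks of order at most $s$, the total cost is $O(ns^2)$ flops once the matrices $G$ are formed. The blocks can be treated in parallel.

## 3 Worst-case behavior on meshes

Let $\mathcal A_{d,\nu}(\kappa)$ be the class of SPD matrices $A$, of any order, such that:

- $\kappa(A)\le\kappa$;
- the unknowns can be placed at the nodes of $\mathbb Z^d$, at most $\nu$ per node, so that $a_{ij}\ne0$ only if the nodes of $i$ and $j$ differ by at most one in each coordinate.

Up to reordering, $\mathcal A_{1,1}$ consists of the tridiagonal matrices. Among the test matrices of [7], the Poisson matrices have $\nu=1$, and the Wathen matrices have $d=2$, $\nu=3$. For each of the three subscripts we set
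$$\mathcal F_*(s,\kappa)=\sup\{F_*(A,s):A\in\mathcal A_{d,\nu}(\kappa)\}.$$

### 3.1 Cores and graded tails

Our examples have two parts. The first, a core, forces every sparse approximate inverse to solve a problem of the form (1) on the second, which consists of chains with widely spread eigenvalues.

Let $P\ge3$. An *$(s,P)$-core with $r$ ports* is a symmetric matrix $T$ with spectrum in $[1/P,P]$, together with $r$ distinct indices called ports, such that
$$\|y\|\le P\,\|Ty+Ef\|\quad\text{for every $s$-sparse $y$ and every }f\in\mathbb R^r. \tag{3}$$
Here the columns of $E$ are the coordinate vectors of the ports.

Given such a core, an integer $1\le N\le P$ and a number $L>0$, put
$$h_j=P^{-9}e^{-(j-1)L/N}\quad(1\le j\le N),\qquad H_0=\operatorname{diag}(h_j),\qquad b_0=H_0^{1/2}\mathbf 1,$$
where $\mathbf 1$ is the vector of ones. Householder reduction gives an orthogonal $O$ such that $H=O^TH_0O$ is tridiagonal and $b=O^Tb_0$ is a multiple of the first coordinate vector. Note that $\|b\|^2\le P^{-8}$.

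To each port $p$ we attach a *tail* of new unknowns $z_p\in\mathbb R^N$. We define $A$ by the quadratic form
$$y^TTy+\sum_p\big(Ny_p^2+2y_p\,b^Tz_p+z_p^THz_p\big)=y^TTy+\sum_p\big\|y_p\mathbf 1+H_0^{1/2}Oz_p\big\|^2. \tag{4}$$
In the graph of $A$, each tail is a path joined to its port by one edge.

**Lemma 3.1.** *The matrix $A$ is SPD with $\kappa(A)\le P^{15}e^L$, and every symmetric $s$-sparse $X$ satisfies*
$$\|I-XA\|_F^2\ge\frac r{1+2/P}\cdot\frac L{\pi+2L/N}.$$
*If $N=1$, then $\kappa(A)\le P^{15}$ and every $s$-sparse $X$, symmetric or not, satisfies $\|I-XA\|_F^2\ge r/(1+2/P)^2$.*

**Proof.** The right-hand side of (4) shows that $A$ is SPD and that $\lambda_{\max}(A)\le P+2N\le3P$. If the form (4) is at most $1$, then $\|y\|^2\le P$ and
$$h_N\sum_p\|z_p\|^2\le2+2N\|y\|^2\le3P^2.$$
Hence $\lambda_{\min}(A)\ge h_N/(4P^2)$ and $\kappa(A)\le12P^3/h_N$. This gives both bounds on $\kappa(A)$.

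Let $R=I-AX^T$. Fix a port $p$, let $V$ be its tail, and take $j\in V$. The $j$-th column of $X^T$ is an $s$-sparse vector $(y,(z_q)_q)$. The core part of the $j$-th column $R_j$ of $R$ is $-g$, where
$$g=Ty+Ef,\qquad f_q=Ny_q+b^Tz_q.$$
By (3), $\|y\|\le P\|g\|$. It follows that $\|f\|\le(1+P^2)\|g\|$, and so
$$|b^Tz_p|\le(1+2P^2)\|g\|\le P^3\|g\|.$$
The part of $R_j$ on $V$ is $v=e_j-Hz_p-y_pb$, where $e_j$ is the coordinate vector of $j$. Therefore $\|e_j-Hz_p\|\le\|v\|+P^{-3}\|g\|$. Setting $B=P^{-7/2}b^T$, we get
$$\|e_j-Hz_p\|^2+|Bz_p|^2\le(1+P^{-6})(\|v\|^2+\|g\|^2)+P^{-1}\|g\|^2\le(1+2/P)\|R_j\|^2.$$
Let $Y=(X^T)_{VV}$, and let $e$ be the function (1) for this pair $H,B$. Summing over $j\in V$ gives
$$e(Y)\le(1+2/P)\sum_{j\in V}\|R_j\|^2. \tag{5}$$

The block $Y$ is symmetric if $X$ is symmetric, and also if $N=1$. Apply Lemma 2.3 to the equivalent pair $(H_0,P^{-7/2}b_0^T)$, with $W=cP^{7/2}b_0^T$. Then $Z=c\mathbf 1\mathbf 1^T$ and $\|W\|_F^2\le c^2/P$. Maximizing over $c$ yields
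$$e(Y)\ge\frac{N^2}{\Sigma+1/P},\qquad\Sigma=\sum_{i,j=1}^N\operatorname{sech}\frac{(i-j)L}N.$$
Comparison with $\int_{\mathbb R}\operatorname{sech}=\pi$ gives $\Sigma\le N(1+\pi N/L)$, and hence $e(Y)\ge L/(\pi+2L/N)$. If $N=1$, then $\Sigma=1$ and $e(Y)\ge1/(1+1/P)$. The tails are disjoint, so summing (5) over the ports finishes the proof. ∎

### 3.2 Tridiagonal matrices

In one dimension the Poisson matrix is a core.

**Lemma 3.2.** *Let $m=s+2$. The matrix $T=\operatorname{tridiag}(-1,2,-1)$ of order $m$, with ports $1$ and $m$, is an $(s,m^2)$-core.*

**Proof.** The eigenvalues of $T$ lie between $4\sin^2(\pi/(2m+2))\ge m^{-2}$ and $4$. Let $y$ be $s$-sparse and $g=Ty+Ef$. For $1<i<m$, the entry $-g_i$ is a second difference of $y$. So any two first differences $y_{i+1}-y_i$ differ by at most $\|g\|_1$.

The vector $y$ has two zero entries, and the first differences between them sum to zero. Hence every first difference has modulus at most $\|g\|_1$. It follows that $\|y\|_\infty\le m\|g\|_1$, and so $\|y\|\le m^2\|g\|$. ∎

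**Theorem 3.1.** *Let $d=\nu=1$. Let $s\to\infty$, with $\log\kappa/\log s\to\infty$ and $(\log\kappa)/s\to0$. Then*
$$\mathcal F_{\rm gen}(s,\kappa)\sim\frac1s,\qquad\mathcal F_{\rm sym}(s,\kappa)\sim\mathcal F_{\rm spd}(s,\kappa)\sim\frac{\log\kappa}{\pi s}.$$

**Proof.** Split the indices into consecutive blocks of length $s$, the last possibly shorter. There are at most $n/s$ cuts, so the coupling rank is at most $2n/s$. Theorem 2.1 gives
$$\frac{\rho_{\rm gen}}n\le\frac2s,\qquad\frac{\rho_{\rm sym}}n\le\Big(\frac2\pi+o(1)\Big)\frac{\log\kappa}s.$$
Both quantities tend to zero. The upper bounds follow from Lemma 2.1(b), since $1-\sqrt{1-x}\sim x/2$.

For the lower bounds, take the core of Lemma 3.2, for which $r=2$ and $P=(s+2)^2$. With one tail at each end, $A$ is tridiagonal of order $n=s+2+2N$. For $N=1$, Lemmas 3.1 and 2.1(a) give $F_{\rm gen}(A,s)\ge(1-o(1))/s$, and $\kappa(A)\le P^{15}\le\kappa$ for large $s$.

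In the symmetric case choose $L=\log\kappa-15\log P$ and $N=\lceil\sqrt{sL}\,\rceil$. Then $\kappa(A)\le\kappa$, $L\sim\log\kappa$, $L/N\to0$ and $N/s\to0$. The same lemmas give
$$F_{\rm sym}(A,s)\ge(1-o(1))\,\frac1{2n}\cdot\frac{2L}\pi=(1-o(1))\,\frac{\log\kappa}{\pi s}.\qquad∎$$

In particular, the constant $1/\pi$ in Theorem 2.1(c) cannot be lowered.

**Remark 3.1.** If $\kappa$ is unrestricted, a symmetric approximate inverse may have to be dense. Let $A=DTD$, where $T=\operatorname{tridiag}(-1,2,-1)$ has order $n\ge2$ and $D=\operatorname{diag}(q^{-1},\dots,q^{-n})$ with $q>1$. The 1-sparse matrix with entries $X_{j,j+1}=-q^{2j+1}$ satisfies $XA\to\operatorname{diag}(1,\dots,1,0)$ as $q\to\infty$, so that $\cos(XA,I)\to\sqrt{1-1/n}$. In contrast, every symmetric $X\ne0$ with $\mu$ nonzero entries in total satisfies
$$\cos(XA,I)\le(4\mu/n^2)^{1/4}+4n^3/q.$$

To see this, normalize $\|AX\|_F=1$ and put $Y=DXD$, with entries outside the matrix read as zero. Then $(AX)_{ij}=q^{j-i}(TY)_{ij}$, so $|(TY)_{ij}|\le1/q$ for $i<j$. Call column $j$ *full* if $X_{ij}\ne0$ for all $1\le i\le j$. If it is not full, the sequence $Y_{0j},\dots,Y_{jj}$ has two zeros, and the argument of Lemma 3.2 bounds its terms by $n^2/q$.

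By symmetry, $(AX)_{jj}=2Y_{jj}-Y_{j-1,j}-Y_{j,j+1}$. This is at most $4n^2/q$ unless column $j$ or $j+1$ is full. If $k$ columns are full, then $\operatorname{trace}(AX)\le\sqrt{2k}+4n^3/q$. These columns index a principal submatrix with no zero entry, so $k^2\le\mu$, and the bound follows.

### 3.3 Meshes in higher dimensions

For $d\ge2$ we need a core on a cube of side $m$ with about $m^{d-1}$ ports, in which (3) holds for $s$ of order $m^d$. These are the parameters of an optimal geometrically local code. Bravyi, Poulin and Terhal [6] bounded such parameters by a partition argument similar to the rank count in Theorem 2.1(a). Baspin [2] showed that their bound for binary codes is attained, by stretching the symbols of a good code into long repetitions. We borrow that idea and apply it to a tensor product code over the reals, where the constant in (3) can be controlled.

We use the following consequence of the restricted isometry property of random sign matrices [1, Theorem 5.2]. For each $d$ there are $\gamma>0$ and $k_0\ge2$ such that, for every $k\ge k_0$ and $m=2dk$, some $\Omega\in\{\pm1\}^{k\times m}$ satisfies
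$$\|\Omega w\|^2\ge\frac k2\|w\|^2\ge\|w\|^2\quad\text{whenever $w$ has at most $\gamma m$ nonzero entries.} \tag{6}$$

**Lemma 3.3.** *Let $d\ge2$. There is a constant $C_d$ such that, for every $s\ge1$, there is an $(s,P)$-core on a cube $\{1,\dots,m\}^d$ with $m\le C_ds^{1/d}$ and $m\le P\le m^{C_d}$. It has at most two unknowns per node, and distinct nodes are coupled only if they are nearest neighbors. It has at least $m^{d-1}/2$ ports, located at distinct nodes of one face.*

**Proof.** Take the least $k\ge k_0$ for which $m=2dk$ satisfies $\gamma^{d-1}m^d\ge s$, and take $\Omega$ as in (6). Write the nodes as $(u,t)$, with $u\in\{1,\dots,m\}^{d-1}$ and $1\le t\le m$. Every node carries an unknown $\alpha(u,t)$. The nodes in the layers
$$t=(j-1)k+i,\qquad1\le j\le d-1,\quad1\le i\le k,$$
carry a second unknown $\sigma(u,t)$. Let $y=(\alpha,\sigma)$, and let $My$ be the vector of all the quantities
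$$\begin{aligned}
&\alpha(u,t+1)-\alpha(u,t),&&t<m,\\
&\sigma(u,t)-\sigma(u-e_j,t)-\Omega_{i,u_j}\alpha(u,t),&&t=(j-1)k+i,\\
&\sigma(u,t),&&t=(j-1)k+i,\ u_j=m,
\end{aligned} \tag{7}$$
where $\sigma(u-e_j,t)=0$ if $u_j=1$. Each row of $M$ involves one node or two nearest neighbors, so $M^TM$ has the required pattern. Each row and column of $M$ has at most three nonzero entries, all $\pm1$, so $\|M\|\le3$.

For an array $w$ on $\{1,\dots,m\}^q$ and a line $\ell$ parallel to an axis, we write $w_\ell\in\mathbb R^m$ for the restriction of $w$ to $\ell$. Exponents written $O(1)$ depend only on $d$.

*Step 1: $\|y\|\le P_1\|My\|$ for every $s$-sparse $y$, with $P_1=m^{O(1)}$.* By homogeneity, it suffices to bound $y$ when $\|My\|\le1$. Put $w(u)=\alpha(u,1)$ if $\alpha(u,t)\ne0$ for all $t$, and $w(u)=0$ otherwise. Then $w$ has at most $s/m\le(\gamma m)^{d-1}$ nonzero entries. The first line of (7) gives $|\alpha(u,t)-w(u)|\le m$ everywhere.

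Let $\ell$ have direction $j$, and let $t=(j-1)k+i$. Summing the second line of (7) along $\ell$, and using the third, gives
$$\Big|\sum_{u\in\ell}\Omega_{i,u_j}\alpha(u,t)\Big|\le m+1.$$
Consequently $\|\Omega w_\ell\|\le\sqrt k\,(m^2+m+1)\le m^3$ for every line $\ell$.

We claim that an array $w$ on $\{1,\dots,m\}^q$ with at most $(\gamma m)^q$ nonzero entries, and with $\|\Omega w_\ell\|\le m^3$ on every line, has all its entries bounded by $m^{2q+1}$. For $q=1$ this is (6).

For $q>1$, slice the array according to its last coordinate. Call a slice *heavy* if it has more than $(\gamma m)^{q-1}$ nonzero entries. At most $\gamma m$ slices are heavy, and by induction the entries of the others are bounded by $m^{2q-1}$. On a line in the last direction, let $w'$ be the part of $w_\ell$ that lies in heavy slices. By (6),
$$\|w'\|\le\|\Omega w'\|\le m^3+\sqrt k\,m\cdot m^{2q-1}\le m^{2q+1}.$$
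This proves the claim.

With $q=d-1$ we obtain $\|\alpha\|_\infty\le m^{2d-1}+m$. The second line of (7) gives $\|\sigma\|_\infty\le m(1+\|\alpha\|_\infty)$, and Step 1 follows.

*Step 2: choice of the ports.* Consider the arrays on $\{1,\dots,m\}^{d-1}$ with $\Omega w_\ell=0$ on every line. They form a space of dimension
$$r\ge m^{d-1}-(d-1)km^{d-2}\ge m^{d-1}/2.$$
In a basis matrix of this space, choose $r$ rows $u^{(1)},\dots,u^{(r)}$ whose determinant has the largest modulus. By Cramer's rule, the basis $w_1,\dots,w_r$ with $w_a(u^{(b)})=\delta_{ab}$ has entries bounded by $1$. We take the unknowns $\alpha(u^{(a)},m)$ as ports.

Each $w_a$ extends to a vector of $\ker M$: set $\alpha(u,t)=w_a(u)$, and let $\sigma$ be the partial sums prescribed by (7). These extensions are the columns of a matrix $S$ with entries bounded by $m$, and
$$MS=0,\qquad E^TS=I.$$

*Step 3: the core.* Let $y$ be $s$-sparse and $g=M^TMy+Ef$. Then $f=S^Tg$, so $\|M^TMy\|\le(1+\|S\|)\|g\|$. By Step 1,
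$$\|y\|^2\le P_1^2\,y^TM^TMy\le P_2\|y\|\,\|g\|,\qquad P_2=P_1^2(1+\|S\|)=m^{O(1)}.$$
Set $P=\max\{2P_2,m,10\}$ and $T=M^TM+I/P$. The spectrum of $T$ lies in $[1/P,10]$. Moreover $\|y\|\le P_2\|Ty+Ef\|+\|y\|/2$, which gives (3). ∎

**Theorem 3.2.** *Let $d\ge1$ and $\nu\ge\min\{d,2\}$. There are positive constants $c,C,\beta$, depending only on $d$ and $\nu$, such that for all $s\ge1$ and $\kappa\ge(s+1)^\beta$,*
$$c\,s^{-1/d}\le\mathcal F_{\rm gen}(s,\kappa)\le C\,s^{-1/d}$$
*and*
$$c\min\Big\{1,\frac{\log\kappa}{s^{1/d}}\Big\}\le\mathcal F_{\rm sym}(s,\kappa)\le\mathcal F_{\rm spd}(s,\kappa)\le C\min\Big\{1,\frac{\log\kappa}{s^{1/d}}\Big\}.$$
*The upper bounds hold for all $\kappa\ge1$ and $\nu\ge1$.*

**Proof.** If $s\ge\nu$, tile $\mathbb Z^d$ by cubes of side $m=\lfloor(s/\nu)^{1/d}\rfloor$ and partition the unknowns accordingly. Each block has at most $s$ elements. The rank of $A_{V^cV}$ is at most the number of unknowns in the outer layer of the cube of $V$.

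A given node lies in an outer layer for at most a fraction $2d/m$ of the translates of the tiling. Hence some translate has coupling rank $r\le2dn/m$. If $s<\nu$, we use blocks of size one, for which $r\le n$. In both cases $r\le Cns^{-1/d}$, and the upper bounds follow from Theorem 2.1(a), (b) and Lemma 2.1(b).

For the lower bounds, take the core of Lemma 3.2 if $d=1$ and that of Lemma 3.3 otherwise. It has side $m=O(s^{1/d})$ and $r$ ports, with $m^{d-1}/2\le r\le2m^{d-1}$. Choose $\beta$ so that $P^{30}\le(s+1)^\beta$ for all $s$. Then $P^{15}\le\sqrt\kappa$.

Place the tails on the lattice lines that leave the cube perpendicularly at the ports. For $N\le m$, the matrix (4) has the required pattern and order $n\le4m^d$. With $N=1$, Lemmas 3.1 and 2.1(a) give $\kappa(A)\le\kappa$ and $F_{\rm gen}(A,s)\ge c'/m$, for an absolute constant $c'>0$.

With $N=m$ and $L=\min\{m,\tfrac12\log\kappa\}$, they give $\kappa(A)\le\kappa$ and
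$$F_{\rm sym}(A,s)\ge\frac1{8m^d}\cdot\frac35\cdot\frac{m^{d-1}}2\cdot\frac L{\pi+2}=\frac{3}{80(\pi+2)}\min\Big\{1,\frac{\log\kappa}{2m}\Big\}.$$
Since $m=O(s^{1/d})$, both lower bounds follow. ∎

**Remark 3.2.** Let $\epsilon$ be sufficiently small and $\kappa\ge\epsilon^{-2d\beta}$. Solving for $s$ in Theorem 3.2 shows that the least fill-in guaranteeing $F\le\epsilon$ on $\mathcal A_{d,\nu}(\kappa)$ is of order $\epsilon^{-d}$ for general $X$. It is of order $(\epsilon^{-1}\log\kappa)^d$ for symmetric or SPD $X$.

Diagonally dominant matrices escape the dependence on $\kappa$. For them, the same partition and Theorem 2.1(d) give $F_{\rm spd}(A,s)=O(s^{-1/d}\log(s+1))$, whatever the mesh size and the contrast in the coefficients. This agrees with the mesh-independent fill-in reported in [7] for Poisson matrices.

**Remark 3.3.** Scaling $A$ to have unit diagonal does not remove the factor $\log\kappa$. Given $A\in\mathcal A_{d,\nu}(\kappa)$ with $\|A\|=1$, set
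$$U=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix},\qquad\widetilde A=U\begin{pmatrix}A&0\\0&2I-\operatorname{diag}(A)\end{pmatrix}U.$$
Then $\widetilde A$ has unit diagonal and belongs to $\mathcal A_{d,2\nu}(2\kappa)$. If $\widetilde X$ is symmetric and $s$-sparse, the leading block $X$ of $U\widetilde XU$ is symmetric and $2s$-sparse, and $\|I-\widetilde X\widetilde A\|_F\ge\|I-XA\|_F$. So the symmetric lower bound of Theorem 3.2 persists for matrices with unit diagonal, with $\nu$ doubled and different constants.

## 4 Final remarks

For ill-conditioned mesh matrices, symmetry multiplies the worst-case fill-in of a geometrical inverse preconditioner by a factor of order $(\log\kappa)^d$, and positive definiteness does not increase that order. One small Lyapunov equation per block attains the optimal order in every dimension, and the optimal constant for tridiagonal matrices. No iteration or dropping rule that returns a symmetric matrix with the same limit per row can improve on this in the worst case.

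These results concern $F$, which is an averaged measure. By Schur's inequality, the eigenvalues of $XA$ satisfy $\sum_i|1-\lambda_i|^2\le\|I-XA\|_F^2$, so a small value of $F$ clusters most of them near $1$ after scaling. It does not by itself bound $\kappa(XA)$ or the number of conjugate gradient iterations.

Our lower bounds require $\kappa$ to exceed a fixed power of $s$ and, for $d\ge2$, they use two unknowns per node. We have not determined the behavior for smaller $\kappa$, the case $\nu=1$ with $d\ge2$, or the sharp order for diagonally dominant matrices.
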